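\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][]{\par\medskip\noindent{\em Proof{#1}.}\ \ }{\hfill$\Box$\par\medskip}

\newcommand{\bF}{\mathbf{F}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\Csuros}{Cs\H{u}r\"os}

\begin{document}

\title{Non-identifiability of identity coefficients\\ by factoring a quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Jacquard's nine identity coefficients describe how two diploid individuals
share alleles by descent. At a biallelic locus, the joint genotype
distribution does not determine them. \Csuros{} showed that the coefficient
vectors compatible with one distribution form an explicit two-parameter
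family. His proof supplies two null vectors of a $9\times9$ polynomial matrix
and appeals to Gaussian elimination for its rank.

We give a short proof that needs neither the null vectors in advance nor a
rank computation. Four of the nine homogeneous equations say that the allele
frequencies $p$ and $q$ are the roots of two quadratics with the same leading
coefficient. Both quadratics are then the same multiple of $t^2-t+pq$, and the
remaining unknowns follow by substitution. The argument also shows that the
family contains all solutions precisely when $p\ne0,\frac12,1$, a condition
missing from the original statement. The characterization of identifiable
linear relatedness parameters follows.
\end{abstract}

\section{Introduction}
Relatives resemble each other because some of their alleles are copies of the
same ancestral allele, or {\em identical by descent} (IBD). The four alleles
that two diploid individuals carry at a locus can be grouped into IBD classes
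in nine ways, if the order within each individual is ignored. These groupings
are the {\em identity modes}, and their probabilities are the
{\em identity coefficients}~\cite{Harris,Jacquard}. For given allele
frequencies, the joint genotype distribution is a linear function of the
coefficients.

How much of the coefficients can be recovered from that distribution when the
locus has only two alleles? Garc\'{\i}a-Cort\'es, Legarra and Toro~\cite{GLT}
found that inbreeding and coancestry can be estimated, whereas the individual
coefficients and the coefficient of dominance cannot. \Csuros~\cite{Csuros}
described all coefficient vectors that produce the same distribution, and
deduced which linear combinations of them are identifiable. Here we reprove
his theorem from one observation: exchanging the names of the two alleles
pairs up the genotype probabilities, so that the members of a pair come from
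one polynomial evaluated at the two allele frequencies.

\section{Theory}
\subsection{Genotype probabilities as polynomial values}
Let alleles $1$ and $0$ have frequencies $p$ and $q=1-p$. Individuals A and B
are in mode $i$ with probability $\Delta_i$. Given the mode, each IBD class
independently receives allele $1$ with probability $p$, and allele $0$
otherwise. Write $f_{abcd}$ for the probability that A has the unordered
genotype $a/b$ and B has $c/d$. Table~\ref{tbl:modes} defines the modes and
gives the conditional probabilities.

\begin{table}[ht]
\caption{\textbf{Identity modes and their genotype probabilities}}
\label{tbl:modes}
\begin{center}\small
\begin{tabular}{ccccccc}
Mode & A\,:\,B & 1/1:0/1 & 0/1:1/1 & 0/0:1/1 & 0/1:0/1 & 1/1:1/1\\
\hline
1 & $x/x:x/x$ & 0       & 0       & 0        & 0         & $p$\\
2 & $x/x:y/y$ & 0       & 0       & $pq$     & 0         & $p^2$\\
3 & $x/x:x/y$ & $pq$    & 0       & 0        & 0         & $p^2$\\
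4 & $x/x:y/z$ & $2p^2q$ & 0       & $p^2q$   & 0         & $p^3$\\
5 & $x/y:x/x$ & 0       & $pq$    & 0        & 0         & $p^2$\\
6 & $y/z:x/x$ & 0       & $2p^2q$ & $pq^2$   & 0         & $p^3$\\
7 & $x/y:x/y$ & 0       & 0       & 0        & $2pq$     & $p^2$\\
8 & $x/y:x/z$ & $p^2q$  & $p^2q$  & 0        & $pq$      & $p^3$\\
9 & $x/y:z/w$ & $2p^3q$ & $2p^3q$ & $p^2q^2$ & $4p^2q^2$ & $p^4$\\
\hline
\end{tabular}
\end{center}
{\footnotesize Equal letters mark IBD alleles. The other four joint genotypes
are obtained by exchanging $0$ with $1$ and $p$ with $q$.\par}
\end{table}

To a vector $\bD=(\Delta_1,\dotsc,\Delta_9)$ attach the polynomials
\begin{equation}\label{eq:poly}
\begin{aligned}
Q(t)&=\Delta_3+(2\Delta_4+\Delta_8)t+2\Delta_9t^2,\\
R(t)&=\Delta_5+(2\Delta_6+\Delta_8)t+2\Delta_9t^2,\\
S(t)&=\Delta_1+(\Delta_2+\Delta_3+\Delta_5+\Delta_7)t
      +(\Delta_4+\Delta_6+\Delta_8)t^2+\Delta_9t^3.
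\end{aligned}
\end{equation}
They are transcriptions of the columns 1/1:0/1, 0/1:1/1 and 1/1:1/1. Reading
down all five columns gives
\begin{subequations}\label{eq:system}
\begin{gather}
\begin{aligned}
f_{1101}&=pq\,Q(p), &\qquad f_{0001}&=pq\,Q(q),\\
f_{0111}&=pq\,R(p), &\qquad f_{0100}&=pq\,R(q),
\end{aligned}\label{eq:first}\\[1ex]
\begin{aligned}
f_{0011}&=pq\,(\Delta_2+p\Delta_4+q\Delta_6+pq\Delta_9),\\
f_{1100}&=pq\,(\Delta_2+q\Delta_4+p\Delta_6+pq\Delta_9),\\
f_{0101}&=pq\,(2\Delta_7+\Delta_8+4pq\Delta_9),
\end{aligned}\label{eq:second}\\[1ex]
f_{1111}=p\,S(p),\qquad f_{0000}=q\,S(q).\label{eq:third}
\end{gather}
\end{subequations}
We abbreviate this system as $\mathbf{f}=\bF\bD$, and allow any
$\bD\in\mathbb{R}^9$.\footnote{The matrix is that of Table~1
in~\cite{Csuros}; we use the numbering of the arXiv version throughout.
Equation~(1) there prints $q\Delta_8$ for $\Delta_8$ in $f_{0101}$, while the
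table has the correct entry.}

\begin{theorem}[{\Csuros~\cite[Theorem~2]{Csuros}}]\label{tm:main}
Let $p+q=1$ and $\bD,\bd\in\mathbb{R}^9$. Then $\bF(\bD+\bd)=\bF\bD$ whenever,
for some $\xi,\eta\in\mathbb{R}$,
\begin{equation}\label{eq:family}
\begin{aligned}
\delta_1&=-\eta pq, &\quad \delta_2&=\xi-\eta pq,
  &\quad \delta_3&=\delta_5=2\eta pq,\\
\delta_4&=\delta_6=-\xi, &\quad \delta_7&=-\xi+\eta(1-2pq),
  &\quad \delta_8&=2\xi-2\eta,\\
\delta_9&=\eta.
\end{aligned}
\end{equation}
If $p\ne0,\frac12,1$, no other $\bd$ has this property.
\end{theorem}

The reason is visible in~\eqref{eq:first}. When $\bF\bd=\mathbf{0}$, the
quadratics attached to $\bd$ vanish at $p$ and $q$, so
\[
Q(t)=R(t)=2\delta_9(t-p)(t-q).
\]
This identity expresses $\delta_3,\delta_5,\delta_6,\delta_8$ through
$\delta_4$ and $\delta_9$. Taken in order, each remaining equation then
involves only one further unknown. The full proof opens
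Appendix~\ref{app:roots}.

The statement in~\cite{Csuros} places no restriction on $p$. The restriction
cannot be removed, because there are further solutions at each of the three
excluded frequencies. The next claim lists them all.

\begin{claim}\label{cm:exceptions}
If $p\in\{0,1\}$, then $\bF\bd=\mathbf{0}$ exactly when $\sum_i\delta_i=0$.
If $p=\frac12$, the null space of $\bF$ has dimension four, and is spanned by
the vectors~\eqref{eq:family} together with
\[
\mathbf{u}=(1,-1,-2,2,0,0,0,0,0),\qquad
\mathbf{v}=(1,-1,0,0,-2,2,0,0,0).
\]
\end{claim}
For example, the probability vectors
\begin{equation}\label{eq:example}
\bigl(\tfrac13,0,0,\tfrac23,0,0,0,0,0\bigr)
\quad\text{and}\quad
\bigl(0,\tfrac13,\tfrac23,0,0,0,0,0,0\bigr)
\end{equation}
give the same genotype distribution at $p=\frac12$. Their difference
$\mathbf{u}/3$ has $\delta_4\ne\delta_6$, so it is not of the
form~\eqref{eq:family}.

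\subsection{Parameters determined by the genotypes}
The classification in Theorems~3 and~4 of~\cite{Csuros} is a consequence of
Theorem~\ref{tm:main}.

\begin{definition}
Let $\theta(\bD)=\sum_ia_i\Delta_i$, with weights $a_i$ that do not depend
on~$p$. We call $\theta$ {\em identifiable at $p$} if
$\theta(\bD)=\theta(\bD')$ for all probability vectors with
$\bF\bD=\bF\bD'$. We call it {\em identifiable} if this holds at every
frequency $p\ne0,\frac12,1$.
\end{definition}

\begin{theorem}[{\Csuros~\cite[Theorems~3 and~4]{Csuros}}]\label{tm:parameters}
The parameter $\theta$ is identifiable if and only if
\begin{equation}\label{eq:conditions}
\begin{aligned}
a_2+2a_8&=a_4+a_6+a_7,\\
a_7+a_9&=2a_8,\\
2a_3+2a_5&=a_1+a_2+2a_7.
\end{aligned}
\end{equation}
The identifiable parameters form a vector space with basis
\begin{align*}
\theta_0&=\Delta_1+\dotsb+\Delta_9,\\
\theta_1&=\Delta_1+\tfrac12(\Delta_3+\Delta_5+\Delta_7)+\tfrac14\Delta_8,\\
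\theta_{2\rA}&=\Delta_1+\Delta_2+\Delta_3+\Delta_4,\\
\theta_{2\rB}&=\Delta_1+\Delta_2+\Delta_5+\Delta_6,\\
\theta_3&=\Delta_1+\Delta_2+\Delta_3+\Delta_5+\Delta_7
          +\tfrac12(\Delta_4+\Delta_6+\Delta_8),\\
\theta_4&=\tfrac12(\Delta_4-\Delta_6).
\end{align*}
\end{theorem}

The kinship coefficient $\theta_1$ and the inbreeding coefficients
$\theta_{2\rA},\theta_{2\rB}$ vanish on $\mathbf{u}$ and $\mathbf{v}$, so they
remain identifiable at $p=\frac12$. The parameters $\theta_3$ and $\theta_4$
do not: each takes different values on the two vectors
in~\eqref{eq:example}.

\subsection{Ambiguity across independent loci}
For $\eta=0$, the vector~\eqref{eq:family} does not involve $p$. Sampling
more loci therefore cannot remove this part of the ambiguity.

\begin{theorem}[{\Csuros~\cite[Theorem~5]{Csuros}}]\label{tm:loci}
Let $\bD$ be a probability vector with $\min\{\Delta_4,\Delta_6,\Delta_7\}>0$
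or $\min\{\Delta_2,\Delta_8\}>0$. There is a probability vector $\bD'\ne\bD$
such that, whatever the allele frequencies, no estimator based on independent
biallelic loci is consistent at both $\bD$ and $\bD'$.
\end{theorem}

\section{Discussion}
The three theorems, including the parametrization~\eqref{eq:family} and the
basis of identifiable parameters, belong to \Csuros. Our contribution is the
proof of Theorem~\ref{tm:main}. The deductions in
Appendix~\ref{app:consequences} follow his, with the checks written out.

The original proof of Theorem~\ref{tm:main} has two parts. It presents two
vectors whose products with $\bF$ must be checked to vanish, which amounts to
eighteen identities. It then asserts that Gaussian elimination on the symbolic
$9\times9$ matrix gives rank seven. Neither computation is displayed. In the
proof below, the factor theorem solves the four coupled equations at once, and
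the other five require only substitution. Every step is an equivalence, so the
same few lines find the null vectors, verify them, and exclude any others.

The factor theorem also shows where a hypothesis is needed: the roots $p$ and
$q$ must be distinct. At $p=\frac12$ the rank of $\bF$ is five. \Csuros{} does
exclude $p=0,\frac12,1$ when he discusses his moment estimators, whose
denominators vanish there. Example~\eqref{eq:example} shows that no other
estimator of $\theta_3$ or $\theta_4$ could avoid the exclusion of $\frac12$.

The closest later work known to us is that of Ackerman et al.~\cite{Ackerman},
who reduce the nine coefficients to seven genotypic correlation coefficients
at biallelic loci. To obtain Theorem~\ref{tm:main} from such moments, one
changes coordinates from probabilities to mixed moments, evaluates the moments
up to order four in each mode, and still has a linear system to solve
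for~\eqref{eq:family}. The present proof works on the defining equations
directly. The same equations underlie recent least-squares estimators of
relatedness~\cite{GuanLevy,GWG}. We know of no earlier use of the quadratic
argument, although our line-by-line comparison is with~\cite{Csuros} only.

\appendix
\section{Polynomial roots and the null space}\label{app:roots}

\begin{proof}[ of Theorem~\ref{tm:main}]
We solve $\bF\bd=\mathbf{0}$, reading~\eqref{eq:poly} and~\eqref{eq:system}
with $\bd$ in place of $\bD$. Put $\xi=-\delta_4$ and $\eta=\delta_9$, and
first let $p\ne0,\frac12,1$.

The polynomials $Q$ and $R$ have degree at most two, with coefficient $2\eta$
(possibly zero) at $t^2$. Since $pq\ne0$ and $p\ne q$, the
expressions~\eqref{eq:first} vanish if and only if
\[
Q(t)=R(t)=2\eta(t-p)(t-q)=2\eta pq-2\eta t+2\eta t^2,
\]
that is, if and only if
\[
\delta_3=\delta_5=2\eta pq,\qquad \delta_6=-\xi,\qquad \delta_8=2\xi-2\eta.
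\]
Given these values, the first two brackets in~\eqref{eq:second} both equal
$\delta_2-\xi+\eta pq$, and the third equals $2(\delta_7+\xi-\eta+2\eta pq)$.
They vanish if and only if
\[
\delta_2=\xi-\eta pq,\qquad \delta_7=-\xi+\eta(1-2pq).
\]
Given these values too,
\begin{align*}
S(t)&=\delta_1+\eta(1+pq)t-2\eta t^2+\eta t^3\\
    &=\delta_1+\eta pq+\eta(t-1)(t-p)(t-q),
\end{align*}
so the expressions~\eqref{eq:third} vanish if and only if
$\delta_1=-\eta pq$. Thus $\bF\bd=\mathbf{0}$ is equivalent
to~\eqref{eq:family}. Each ``if'' used only $p+q=1$, so~\eqref{eq:family}
implies $\bF\bd=\mathbf{0}$ at every~$p$.
\end{proof}

\begin{proof}[ of Claim~\ref{cm:exceptions}]
If $pq=0$, the system reduces to $S(1)=0$, and $S(1)=\sum_i\delta_i$.
If $p=q=\frac12$, paired equations coincide, and five are left:
\begin{gather*}
2\delta_3+2\delta_4+\delta_8+\delta_9=0,\qquad
2\delta_5+2\delta_6+\delta_8+\delta_9=0,\\
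4\delta_2+2\delta_4+2\delta_6+\delta_9=0,\qquad
2\delta_7+\delta_8+\delta_9=0,\\
8\delta_1+4(\delta_2+\delta_3+\delta_5+\delta_7)
  +2(\delta_4+\delta_6+\delta_8)+\delta_9=0.
\end{gather*}
They determine $\delta_3,\delta_5,\delta_2,\delta_7,\delta_1$ in turn from
arbitrary $(\delta_4,\delta_6,\delta_8,\delta_9)$, so the dimension is four.
Both $\mathbf{u}$ and $\mathbf{v}$ satisfy them. Adding
$\alpha\mathbf{u}+\beta\mathbf{v}$ to~\eqref{eq:family} makes the four free
coordinates $(2\alpha-\xi,\,2\beta-\xi,\,2\xi-2\eta,\,\eta)$, which ranges
over all of $\mathbb{R}^4$.
\end{proof}

\section{Linear parameters and estimators}\label{app:consequences}

\begin{proof}[ of Theorem~\ref{tm:parameters}]
Adding~\eqref{eq:family} to $\bD$ changes $\theta$ by
\begin{multline}\label{eq:change}
\xi\,(a_2+2a_8-a_4-a_6-a_7)+\eta\,(a_7+a_9-2a_8)\\
+\eta pq\,(2a_3+2a_5-a_1-a_2-2a_7).
\end{multline}
By Theorem~\ref{tm:main}, the conditions~\eqref{eq:conditions} are therefore
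sufficient. Taking all $a_i=1$ shows that the sum of the coefficients is
preserved, so from $\bD=(\frac19,\dotsc,\frac19)$ all small $\xi,\eta$ lead to
probability vectors. If $\theta$ is identifiable, then~\eqref{eq:change}
vanishes for all small $\xi,\eta$ and for more than one value of $pq$. This
forces~\eqref{eq:conditions}.

The conditions determine $a_2,a_9,a_1$ in turn from the other six weights, so
they define a space of dimension six. Each listed parameter belongs to it: the
two sides of the three conditions have the common values
\[
\begin{array}{ccccc}
\theta_0&\theta_1&\theta_{2\rA},\ \theta_{2\rB}&\theta_3&\theta_4\\
\hline
(3,2,4)&(\frac12,\frac12,2)&(1,0,2)&(2,1,4)&(0,0,0).
\end{array}
\]
Finally, suppose that $\sum_yc_y\theta_y=0$. The weight of $\Delta_9$ gives
$c_0=0$, and the difference between the weights of $\Delta_1$ and $\Delta_2$
gives $c_1=0$. The weights of $\Delta_7,\Delta_3,\Delta_5,\Delta_4$ then give,
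in that order, $c_3=c_{2\rA}=c_{2\rB}=c_4=0$. The six parameters are thus
independent, and form a basis.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:loci}]
In~\eqref{eq:family} take $\eta=0$, with
$\xi=\min\{\Delta_4,\Delta_6,\Delta_7\}$ in the first case and
$\xi=-\min\{\Delta_2,\Delta_8/2\}$ in the second. Then $\bD'=\bD+\bd$ is a
probability vector different from $\bD$, and $\bF\bD'=\bF\bD$ at every $p$.
A sample from independent loci has the same law under both vectors, and so
does any estimator computed from it. The estimator cannot converge in
probability to two different limits.
\end{proof}

\end{document}
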